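# A Tight Staleness–Bandwidth Law for DySTop with Equal Weights and Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** DySTop is an asynchronous decentralized federated learning mechanism in which a coordinator decides which workers are active and whose models they pull. An active worker averages these models with its own and takes one gradient step with a constant learning rate. We determine, up to absolute constants, the best convergence exponent that any coordinator can obtain from this rule.

We assume a smooth, $\mu$-strongly convex loss with condition number $\kappa\ge2$, and $N$ workers with equal data sizes, all within range of one another. Staleness is at most $\tau$, and each worker takes part in at most $s<N$ transfers per round. Put
$$a=\min\{\tau+1,\ \sqrt{s+1},\ \sqrt\kappa\}.$$
For every horizon $T$, we give a quadratic on which every learning rate and every schedule leave at least a fraction $e^{-34aT/\kappa}/(N^2(2T+1))$ of the initial error. Conversely, if local gradients are within $\xi$ of the global gradient, a randomized schedule that never inspects the data leaves an expected fraction $Ce^{-caT/\kappa}$, plus a residual $O(\xi^2/\mu)$. Scheduling alone therefore reaches the order of Nesterov's exponent exactly when $\tau+1=\Omega(\sqrt\kappa)$ and $s+1=\Omega(\kappa)$. The results count rounds, and the constants in the upper bound are large.

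## I. Introduction

In asynchronous decentralized federated learning (ADFL), workers exchange models directly and do not wait for one another. The models being averaged therefore have different ages. This staleness is usually treated as a price paid for avoiding stragglers.

The DySTop mechanism of Shi et al. [1] fixes the workers' update rule and leaves two decisions to a coordinator: activation, subject to a staleness bound, and topology, subject to a bandwidth budget. For $L$-smooth, $\mu$-strongly convex losses and a learning rate $\eta<\mu/(2L^2)$, its convergence bound contains the factor
$$(1-\mu\eta)^{\psi_iT/(1+\tau_{\max})},$$
where $\psi_i\le1$ is an activation frequency. The resulting exponent per round is $O(\kappa^{-2}/(1+\tau_{\max}))$, so the bound is best without staleness.

We ask how far this can be improved by choosing only the constant learning rate and the schedule. Three features restrict the coordinator.

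- **Fixed update rule:** There is no momentum and no step-size schedule. Every average is immediately followed by a gradient step.
- **Coarse weights:** With equal data sizes, an aggregate is the plain mean of at most $s+1$ models, including the worker's own.
- **Non-IID data:** Workers that start from the same point compute different models, and a long step magnifies the difference.

Despite these restrictions, the optimal exponent grows linearly with the permitted staleness, until either the bandwidth or Nesterov's limit intervenes. Table I summarizes the comparison.

**Table I.** Exponent per round under the DySTop update.

| Result | Learning rate | Exponent |
|---|---|---|
| Analysis in [1] | below $\mu/(2L^2)$ | $O(\kappa^{-2}/(1+\tau_{\max}))$ |
| Gradient descent, no staleness | $1/L$ | $\Theta(1/\kappa)$ |
| Our schedule (Theorem 2) | $\Theta(a^2/L)$ | $\Omega(a/\kappa)$ |
| Every schedule (Theorem 1) | any constant | at most $34a/\kappa$ |

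The contributions, in the setting of Sections III and IV-A, are as follows.

- We prove a lower bound for all schedules, including randomized ones and those that know the loss. It uses identical data and exact gradients.
- We construct a randomized schedule with a matching exponent on all smooth strongly convex losses. It uses the unmodified DySTop update and has residual $O(\xi^2/\mu)$ when gradient errors are bounded by $\xi$.
- For identical data and small $\epsilon$, we deduce that the optimal number of rounds is
$$\Theta\Big(\Big(\frac{\kappa}{\tau+1}+\frac{\kappa}{\sqrt{s+1}}+\sqrt\kappa\Big)\log\frac1\epsilon\Big).$$

Section II discusses earlier work and Section III defines the problem. Section IV proves the lower bound. Section V constructs and analyzes the schedule, and Section VI concludes.

## II. Related Works

### A. Staleness and Topology

SA-ADFL [2] and DySTop [1] limit staleness in order to protect convergence. Arjevani, Shamir and Srebro [3] show that forcing every gradient to be delayed by $\tau$ rounds slows convergence by a factor of order $\tau$. Mitliagkas et al. [4] observe that random delays act like momentum in expectation. Optimal decentralized methods are known when the update rule may be redesigned [5], [6].

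These results do not give the best rate of a fixed update rule when staleness is permitted and the coordinator decides how to use it.

### B. Acceleration and Averaging

Acceleration is classically obtained through momentum [7]. Varying step sizes also accelerate, on quadratics [8] and on general smooth strongly convex losses [9]. Flammarion and Bach [10] express averaging and momentum through a common recursion.

The closest work to our staleness bound is in delayed feedback control. Dmitrishin and Khamitova [11] show that a fixed convex combination of $n$ past states can stabilize negative multipliers of size up to order $n^2$, and no larger. A similar quadratic scale appears in Lorentz's theory of incomplete polynomials [12].

The result of [11] concerns local stability under time-invariant real weights. We obtain global rates, cover arbitrary schedules, and account for equal weights. To our knowledge, the limit $\sqrt{s+1}$ and its attainability are new.

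### C. Ideas Used in the Construction

Phase 1 of our schedule adapts an idea of Fu and Wibisono [13]: undamped momentum accelerates if it is restarted at random with rate of order $1/t$. We measure progress between blocks by the Moreau envelope, as in inexact proximal methods [14], [15]. Our part is to realize such dynamics through neighbor sets alone, with bounded staleness and non-identical workers.

## III. System Overview and Problem Formulation

### A. The DySTop Update

There are $N$ workers with equal data sizes, and any two can communicate. Worker $i$ stores one model, denoted $w_t^i$ after round $t$. Initially $w_0^i=w_0$.

In round $t$, the coordinator chooses an active set. For each active worker $i$, it also chooses a neighbor set $\mathcal N_t^i\ni i$. That worker computes
$$\hat w_t^i=\frac1{|\mathcal N_t^i|}\sum_{j\in\mathcal N_t^i}w_{t-1}^j,\qquad w_t^i=\hat w_t^i-\eta\,g_t^i(\hat w_t^i),\tag{1}$$
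where $g_t^i$ is its local gradient map. Inactive workers keep their models. The output is the global model $w_T=\frac1N\sum_iw_T^i$. These are the update and the output of [1] for equal data sizes.

### B. Problem Formulation

Fix integers $\tau\ge0$ and $0\le s<N$. A schedule is **feasible** if it meets two constraints:

- No worker is inactive for $\tau+1$ consecutive rounds.
- In each round, every worker sends and receives at most $s$ models in total.

These are the staleness and bandwidth constraints of problem P1 in [1], with a uniform budget. A randomized schedule must be feasible for every outcome. We seek the learning rate $\eta>0$ and feasible schedule that minimize the worst-case value of $\mathbb EF(w_T)-F^*$, where $F$ is the global loss and $F^*$ is its minimum.

## IV. Convergence Analysis

### A. Assumptions

**Assumption 1.** *The loss $F$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$.*

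**Assumption 2.** *For all $i,t,w$, we have $\|g_t^i(w)-\nabla F(w)\|\le\xi$. The maps $g_t^i$ are fixed independently of the coordinator's randomness.*

For full local gradients, Assumption 2 is the gradient divergence bound of [1]. It covers mini-batches only when their errors are also uniformly bounded.

### B. Analysis of the Lower Bound

Let $\mathsf T_k$ be the Chebyshev polynomials. We use three classical facts [16]. Suppose that a real polynomial of degree $d$ is bounded by $\varepsilon$ in absolute value on an interval of length $\Lambda$.

- Its derivative on the interval is at most $2d^2\varepsilon/\Lambda$ in absolute value (Markov's inequality).
- Its leading coefficient is at most $\varepsilon(4/\Lambda)^d$ in absolute value.
- After the interval is mapped to $[-1,1]$, its absolute value at $x>1$ is at most $\varepsilon\mathsf T_d(x)$.

#### 1) Models as Polynomials

**Lemma 1.** *Let $g_t^i(w)=Hw$ for a fixed matrix $H$. For any feasible schedule, $w_T=P(I-\eta H)w_0$, where $P$ is a polynomial with these properties:*

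1. *Its coefficients are nonnegative, $P(1)=1$, and $\deg P\le T$.*
2. *Its leading coefficient is at least $N^{-1}(s+1)^{-\deg P}$.*
3. *It is divisible by $z^{\lfloor T/(\tau+1)\rfloor}$.*

*Proof.* Associate a polynomial with each stored model, starting from $1$. Update (1) averages at most $s+1$ polynomials and multiplies the result by $z$. This gives property 1.

No cancellation occurs. By induction, a stored polynomial of degree $d$ has leading coefficient at least $(s+1)^{-d}$. The final average loses at most a factor $N$, which gives property 2.

The least order of vanishing at $0$ among the stored polynomials never decreases. An active worker obtains a polynomial whose order exceeds that least order. Every worker is active in any $\tau+1$ consecutive rounds, which gives property 3. ∎

#### 2) A Key Lemma

**Lemma 2.** *Let $P=\sum_kp_kz^k$ have property 1. If $M\ge1$ and $|P|\le1$ on $[-M,-1]$, then*
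$$P'(1)\le\frac{2T\sqrt M}{M+1}.$$

*Proof.* Property 1 gives $|P|\le1$ on the closed unit disc. The polynomial $Q=\sum_kp_k\mathsf T_k$ satisfies
$$Q\Big(\frac{z+z^{-1}}2\Big)=\frac{P(z)+P(z^{-1})}2.$$
Let $z$ range over the unit circle and over $[-M,-1]$. It follows that $|Q|\le1$ on $[-(M+M^{-1})/2,\,1]$, an interval of length $(M+1)^2/(2M)$. The inequalities of Jensen and Markov give
$$P'(1)^2\le\sum_kp_kk^2=Q'(1)\le\frac{4MT^2}{(M+1)^2}.\qquad∎$$

#### 3) The Lower Bound

**Theorem 1.** *For every $T\ge1$, there are a quadratic $F$ on $\mathbb R^{T+1}$ satisfying Assumption 1 and a non-optimal point $w_0$ with the following property. If $g_t^i=\nabla F$ for all $i,t$, then every $\eta>0$ and every feasible schedule give*
$$F(w_T)-F^*\ge\frac{e^{-34aT/\kappa}}{N^2(2T+1)}\,\big(F(w_0)-F^*\big).$$

*Proof.* Let $P$ be as in Lemma 1, and let $\varepsilon$ be the maximum of $|P|$ on $[1-\eta L,\,1-\eta\mu]$. We claim that
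$$\varepsilon\ge N^{-1}e^{-17aT/\kappa}.\tag{2}$$
We may assume $\varepsilon<1/N$.

*Step 1: the unrestricted bound.* Define $\phi>0$ by $\cosh\phi=(\kappa+1)/(\kappa-1)$, so that $\phi^2\le8/\kappa$. Chebyshev's growth bound gives $1=P(1)\le\varepsilon\cosh(T\phi)$. Hence
$$\ln(1/\varepsilon)\le\min\{T\sqrt{8/\kappa},\ 4T^2/\kappa\}.$$
This proves (2) if $\kappa\le34a^2$ or $T\le a$. From now on, assume $\kappa>34a^2$ and $T>a$.

*Step 2: the learning rate satisfies $\eta L\le17a^2$.* If $a=\sqrt{s+1}$, property 2 gives
$$\frac1N>\varepsilon\ge\frac1N\Big(\frac{\eta(L-\mu)}{4a^2}\Big)^{\deg P}.$$
Since $L-\mu\ge L/2$, we obtain $\eta L<8a^2$.

Otherwise $a=\tau+1$. Suppose that $\eta L>17a^2$, and set
$$R=\max\{1,\eta\mu-1\},\qquad M=\frac{\eta L-1}R\ge\min\{\eta L-1,\kappa\}>16a^2.$$
We have $P(R)\ge1$ and $[-RM,-R]\subseteq[1-\eta L,1-\eta\mu]$. Lemma 2 therefore applies to $\tilde P(z)=P(Rz)/P(R)$. With property 3, it yields the contradiction
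$$\frac T{2a}\le\Big\lfloor\frac Ta\Big\rfloor\le\tilde P'(1)\le\frac{2T}{\sqrt M}<\frac T{2a}.$$

*Step 3: the flattest direction.* We now have $\eta\mu\le1/2$. Jensen's inequality gives
$$\varepsilon\ge P(1-\eta\mu)\ge(1-\eta\mu)^{P'(1)}\ge e^{-2\eta\mu P'(1)}.$$
Moreover, $P'(1)\le2T/\sqrt{\eta L}$. For $\eta L\ge2$ this follows from Lemma 2 with $M=\eta L-1$, and otherwise from $P'(1)\le T$. Thus
$$\ln(1/\varepsilon)\le4T\sqrt{\eta L}/\kappa\le17aT/\kappa,$$
which proves (2).

*Step 4: one instance for all schedules.* Let $\sigma_0,\dots,\sigma_T$ be the zeros of $\mathsf T_{T+1}$, mapped affinely to $[\mu,L]$. Take $F(x)=\frac12\sum_j\sigma_jx_j^2$ and $w_0=(\sigma_j^{-1/2})_j$.

Let $\gamma_0,\dots,\gamma_T$ be the Chebyshev coefficients of $\sigma\mapsto P(1-\eta\sigma)$ on $[\mu,L]$. Discrete orthogonality and Cauchy–Schwarz give
$$\frac{F(w_T)}{F(w_0)}=\frac1{T+1}\sum_jP(1-\eta\sigma_j)^2=\gamma_0^2+\frac12\sum_{k\ge1}\gamma_k^2\ge\frac{(\sum_k|\gamma_k|)^2}{2T+1}\ge\frac{\varepsilon^2}{2T+1}.$$
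Now apply (2). ∎

### C. Discussions

The instance does not depend on the schedule. Theorem 1 therefore applies to every outcome of a randomized or adaptive coordinator, including the algorithms WAA and PTCA of [1].

Equal weights were used only in property 2. For arbitrary convex aggregation weights, the theorem holds with $a=\min\{\tau+1,\sqrt\kappa\}$. For the weights of [1] with data sizes within a ratio $\varrho$, it holds with $s+1$ replaced by $1+s\varrho$ and $N$ by $N\varrho$.

A small example shows that staleness can help. Take four workers with the same quadratic loss, split into two pairs that are active alternately. Each active worker pulls from the other pair. Along an eigenvector with eigenvalue $\sigma$, successive models obey
$$u_{t+1}=(1-\eta\sigma)\,\frac{2u_t+u_{t-1}}3.$$
For large $\kappa$ and $\eta L=4-18/\kappa$, all characteristic roots have modulus at most $1-3/\kappa+O(\kappa^{-2})$. Without staleness, the workers perform gradient descent, whose best factor is $1-2/\kappa+O(\kappa^{-2})$.

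## V. Algorithm Description

### A. Algorithm Overview

We use a long step $\eta=n^2/L$, with $n$ proportional to $a$. The useful iterate is the mean of a growing set of about $n^2$ stored models.

Adding a freshly trained model to this set moves the mean by a gradient step of size about $1/L$. Adding further copies of recently added models repeats earlier moves, which creates momentum. Ceasing to repeat them restarts the momentum. All three operations use equal weights.

Time is divided into blocks of $O(n)$ rounds. Phase 1 of a block lowers the loss using random restarts. Phase 2 enlarges the set until its old members carry little weight. Those members can then be dropped, which keeps staleness bounded.

### B. Worker Activation and Topology Construction

Let $\ell\ge6$ be an even absolute constant, to be fixed in Lemma 6. The symbol $C_0$ denotes numerical constants independent of $\ell$. The constants $C$, and those in $O(\cdot)$, depend only on $\ell$. Set
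$$K=\frac{\ell^2}2,\quad n=\Big\lfloor\frac a{120K}\Big\rfloor,\quad\eta=\frac{n^2}L,\quad m=(\ell+1)n,\quad m'=112Kn.$$
Until Theorem 2, assume $n\ge100$ and $T\ge m'$.

Since $N\ge a^2$, the workers can be partitioned into clusters with sizes in $[6K^2n^2,\,12K^2n^2)$. Each cluster performs $\lfloor(T-m')/m\rfloor$ *full blocks* of $m$ rounds and then one *closing block*. It is idle afterwards.

Every block starts from the following state.

> **Invariant.** There are a *base* $X_1$ with $Kn^2\le|X_1|\le2Kn^2$ and a marked worker $j_0\in X_1$. Every other worker of the cluster outside $X_1$, called a *spare*, holds a model within $4\eta\xi$ of that of $j_0$.

Initially, any base of the right size will do.

Number the rounds of a block from $1$. They are divided into intervals called *runs*. Let $k_t$ be the number of rounds that precede $t$ in its run. Each run has a bundle size $h\in\{1,K\}$. A *bundle of type $t$* is a set of $h$ spares activated in round $t$, and distinct bundles are disjoint. Define
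$$\begin{aligned}Y_t&=X_t\cup\{\text{one new bundle of each type }t-k_t,\dots,t-1\},\\X_{t+1}&=Y_t\cup\{\text{one bundle of type }t\}.\end{aligned}\tag{3}$$
Let $U_t$ be the set of spares outside $X_t$, and put
$$W_t=|X_t|/h,\qquad W_t^+=W_t+k_t+1,\qquad\theta_t=1+t/12.$$
Thus $W_{t+1}=W_t^+$ unless $h$ changes.

**Algorithm 1 (one block).**

1. *Phase 1.* Use $h=K$ in rounds $1,\dots,n$. After round $t<n$, continue the current run with probability
$$\pi_t=\frac{\theta_tW_t^+-W_1}{\theta_{t+1}W_t}\cdot\frac{W_t+2k_t+2}{W_t+2k_t+3},$$
and otherwise start a new run. Always end the run at round $n$.
2. *Phase 2.* In a full block, rounds $n+1,\dots,m$ form one run with $h=K$. In the closing block, use $h=1$ instead: while $\nu=|U_t|\ge1$, perform a run of $\max\{1,\lfloor\sqrt{\nu/2}\rfloor\}$ rounds.
3. *Assignment.* Steps 1 and 2 use only set sizes, so determine all runs before the block begins. Then order the spares uniformly at random. Use this order to fill the bundles as they enter (3).
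4. *Execution.* In round $t$, activate each spare $i$ in a bundle of type $t$, with neighbor set $(Y_t\setminus\{j_0\})\cup\{i\}$.
5. *Renewal, in a full block.* Call the first member of each bundle its representative. In round $m$, also activate every worker that is not a representative. Members of $Y_m$ use the neighbor set $Y_m$, and the others use the rule in step 4. The representatives form the next base, and the one of type $m$ is marked.

Let $y_t$ and $\bar x_t$ be the means over $Y_t$ and $X_t$ of the models with which the members entered these sets. Write $g_t=\nabla F(y_t)$. For each spare $i$, let $\omega_{t,i}$ be the model that step 4 would produce in round $t$ from the model held by $i$ at the start of the block.

**Lemma 3.** *The schedule is well defined and feasible, and it preserves the invariant. In every round,*
$$\|\omega_{t,i}-(y_t-\eta g_t)\|\le2\eta\xi,\tag{4}$$
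$$n^2\le W_t\le Cn^2,\qquad k_t\le Cn,\qquad|U_t|\ge hk_t(k_t+1)/2.\tag{5}$$

*Proof.* In Phase 1, $\theta_t(k_t+1)\le n^2\le W_1$. Hence $0\le\theta_tW_t^+-W_1\le\theta_tW_t$, so $\pi_t\in[0,1]$.

The number of bundles in a full block lies between $\ell n(\ell n+1)/2\ge Kn^2$ and $m(m+1)/2\le2Kn^2$. The next base therefore has the right size, and at least $2K^2n^2$ spares remain unused. This gives (5) in full blocks and in Phase 1.

A closing run lasts at most $\sqrt\nu$ rounds. For $\nu\ge2$, it uses between $\nu/16$ and $\nu/2$ spares. For $\nu=1$, it has $k_t=0$. This gives (5) in the closing block, whose length is at most
$$n+\sqrt{12}\,Kn\sum_{j\ge0}(15/16)^{j/2}\le m'.$$

By the invariant, the aggregate of a spare differs from $y_t$ by at most $4\eta\xi/(Kn^2)$. The map $I-\eta\nabla F$ is $n^2$-Lipschitz and $K\ge4$, so Assumption 2 gives (4). The same bound holds for every worker activated in round $m$ of a full block. Their models are thus within $4\eta\xi$ of one another, which restores the invariant.

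Every worker is active in every full block. Each period of inactivity is therefore shorter than $2m+m'\le a\le\tau+1$. All transfers stay inside a cluster, so each worker takes part in fewer than $24K^2n^2\le s$ of them per round. ∎

### C. Transformation into a Momentum Method

We condition on the state at the start of a block. Let $p=\bar x_1$ be the mean of the base. Let $\mathcal F_t$ record $k_1,\dots,k_t$ and the initial segment of the random order that lies in $X_t$. Define
$$\gamma_t=\frac\eta{W_t^+}\in\Big[\frac1{CL},\frac1L\Big],\qquad x_1=p,\qquad x_{t+1}=y_t-\gamma_tg_t.$$
Put $\beta_t=W_t/(W_t+2k_t+2)$ if the run continues after round $t$, and $\beta_t=0$ otherwise. Within a run, $\beta_t\le W_t^+/W_{t+1}^+$. In both cases,
$$\beta_t^2/\gamma_{t+1}\le1/\gamma_t.\tag{6}$$

**Lemma 4.** *We have $\|\bar x_t-x_t\|\le2\xi/L$. There are $\mathcal F_t$-measurable vectors $v_t$, with $v_1=0$, such that for $q_t=v_t-\gamma_tg_t$,*
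$$y_t=x_t+v_t+\zeta_t,\qquad v_{t+1}=\beta_tq_t+e_t,$$
*where*
$$\mathbb E[\zeta_t\mid\mathcal F_t]=0,\qquad\mathbb E[\|\zeta_t\|^2\mid\mathcal F_t]\le\frac{Cn\xi^2}{L^2},\qquad\|e_t\|\le\frac{C\xi}L.$$

*Proof.* The first claim follows from (3) and (4). Write $k=k_t$, and set
$$\bar\omega_{j,t}=\frac1{|U_t|}\sum_{i\in U_t}\omega_{j,i},\qquad S_t=\sum_{j=t-k}^{t-1}\bar\omega_{j,t}.$$
For $j<t$, all the $\omega_{j,i}$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the $hk$ workers of $Y_t\setminus X_t$ are a uniform ordered sample from $U_t$ without replacement. Therefore
$$(W_t+k)y_t=W_t\bar x_t+S_t+Z_t,$$
where $hZ_t$ is a sum of $hk$ conditionally centered terms $\omega_{j,i}-\bar\omega_{j,t}$. Each has norm at most $4\eta\xi$.

If $f$ and $f'$ each sum to zero on $U_t$ and $i\ne i'$ are sampled uniformly, then
$$\mathbb E\langle f(i),f'(i')\rangle=-\frac{\sum_{i\in U_t}\langle f(i),f'(i)\rangle}{|U_t|(|U_t|-1)}.$$
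Since $hk\le|U_t|$, we obtain $\mathbb E[\|Z_t\|^2\mid\mathcal F_t]\le32k\eta^2\xi^2$.

Set $\zeta_t=Z_t/(W_t+k)$ and $v_t=y_t-\zeta_t-x_t$. By (5), $\zeta_t$ has the stated moments, and $\|k\zeta_t\|\le C\eta\xi$ holds surely. Also,
$$(W_t+k)v_t=S_t-kx_t+O(\eta\xi).\tag{7}$$

If a new run starts at $t+1$, then $v_{t+1}=\bar x_{t+1}-x_{t+1}=O(\xi/L)$, as required.

Suppose that the run continues. Passing from $U_t$ to $U_{t+1}$ changes each of the $k$ means in $S_t$ by at most $4\eta\xi h(k+1)/|U_t|$. By (4) and (5),
$$S_{t+1}=S_t+y_t-\eta g_t+O(\eta\xi).$$
Apply (7) at $t+1$ and then at $t$, using $\eta=(W_t+k+1)\gamma_t$:
$$\begin{aligned}(W_t+2k+2)v_{t+1}&=S_t+y_t-\eta g_t-(k+1)(y_t-\gamma_tg_t)+O(\eta\xi)\\&=(W_t+k)v_t-k(y_t-x_t)-W_t\gamma_tg_t+O(\eta\xi)\\&=W_tq_t-k\zeta_t+O(\eta\xi).\end{aligned}$$
Dividing by $W_t+2k+2$ completes the proof. ∎

Put $x_t'=x_t+\zeta_t$, so that $y_t=x_t'+v_t$ and $x_{t+1}=x_t'+q_t$. Since $\gamma_t\le1/L$, smoothness and convexity give, for every $z$,
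$$2\gamma_t\big(F(x_{t+1})-F(z)\big)\le\|y_t-z\|^2-\|x_{t+1}-z\|^2.\tag{8}$$

### D. Analysis of the Two Phases

Let $\lambda=10^{-4}\eta$. Since $100\le n\le\sqrt\kappa$, we have $1/L\le\lambda\le\eta\le1/\mu$. Define the Moreau envelope
$$G(p)=\min_z\Big\{F(z)-F^*+\frac{\|z-p\|^2}{2\lambda}\Big\}.$$
Let $u$ be the minimizer, and write
$$r=\|p-u\|,\qquad d_t=x_t-u,\qquad\Delta_t=F(x_t)-F(u).$$
Since $\nabla F(u)=(p-u)/\lambda$, convexity gives
$$\Delta_t\ge-r\|d_t\|/\lambda.\tag{9}$$

#### 1) Phase 1: Lowering the Loss

**Lemma 5.** *In every block,*
$$\big(\mathbb E\|d_{n+1}\|^2\big)^{1/2}\le C_0r+C\eta\xi,\qquad\mathbb E\Delta_{n+1}\le\frac{r^2}{16\lambda}+C\eta\xi^2.$$

*Proof.* For $t\le n$, define
$$b_t=\frac{\theta_tW_t^+}{W_1},\qquad c_t=6\theta_{t+1}b_t,\qquad Q_t(d,v)=\|d\|^2+2b_t\langle d,v\rangle+c_t\|v\|^2.$$
Since $W_t^+\le2W_1$, we have $1\le b_t\le2\theta_t$ and $3b_t^2\le c_t\le n^2$. In particular, $Q_t(d,v)\ge\|d\|^2/2$.

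For $t\le n+1$, let $A_t=6\theta_{t-1}\theta_t\eta/W_1$. These numbers are deterministic, and
$$\gamma_tc_t=A_{t+1},\qquad\gamma_t(c_t-b_t)=A_t,\qquad A_t\le\eta,\qquad A_{n+1}\ge\eta/48.$$

*The gradient step.* Add $c_t-b_t$ times (8) at $z=x_t'$ to $b_t$ times (8) at $z=u$. This gives
$$Q_t(x_t'-u,q_t)+2A_{t+1}\Delta_{t+1}\le Q_t(x_t'-u,v_t)+2A_t\big(F(x_t')-F(u)\big).\tag{10}$$
Because $x_t'-u=d_{t+1}-q_t$, the first term equals
$$\|d_{t+1}\|^2+2(b_t-1)\langle d_{t+1},q_t\rangle+(c_t-2b_t+1)\|q_t\|^2.\tag{11}$$

*The restart.* For $t<n$, average over the coin tossed after round $t$, with everything up to that round fixed. The choice of $\pi_t$ gives $\mathbb E[b_{t+1}\beta_t]=b_t-1$. Since $\beta_t\le1$,
$$\mathbb E[c_{t+1}\beta_t^2]\le6\theta_{t+2}(b_t-1)=c_t+\frac{b_t}2-6\theta_{t+2}\le c_t-2b_t+1.$$
Thus (11) is at least the average of $Q_{t+1}(d_{t+1},\beta_tq_t)$. For $t=n$, expression (11) is at least $\|d_{n+1}\|^2/2$, because $c_n-2b_n+1\ge2(b_n-1)^2$.

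*The errors.* Put $\Phi_t=Q_t(d_t,v_t)$ for $t\le n$ and $\Phi_{n+1}=\|d_{n+1}\|^2/2$. Define
$$V_t=\Phi_t+2A_t\Delta_t,\qquad\Omega^2=\max_{t\le n+1}\mathbb E\Phi_t.$$
The maximum is finite because a block has finitely many outcomes.

As $\zeta_t$ is conditionally centered, the right side of (10) has expectation at most
$$\mathbb EV_t+(1+LA_t)\,\mathbb E\|\zeta_t\|^2\le\mathbb EV_t+C\eta^2\xi^2/n.$$
For $t<n$, Cauchy–Schwarz for the form $Q_{t+1}$ gives
$$\Phi_{t+1}-Q_{t+1}(d_{t+1},\beta_tq_t)\le2\sqrt{c_{t+1}\Phi_{t+1}}\,\|e_t\|\le\frac{C\eta\xi}n\sqrt{\Phi_{t+1}}.$$

Initially, $A_1\le6.5/L$ and $F(p)-F(u)\le r^2/\lambda+Lr^2/2\le1.5Lr^2$. Hence $V_1\le21r^2$. Summing over the rounds yields
$$\mathbb EV_t\le21r^2+C\eta\xi(\Omega+\eta\xi)\qquad(t\le n+1).\tag{12}$$

Combining (9) with (12) gives
$$\Omega^2\le21r^2+C_0r\Omega+C\eta\xi(\Omega+\eta\xi).$$
Therefore $\Omega\le C_0r+C\eta\xi$, which proves the first claim. Finally, (12) and $A_{n+1}\ge\eta/48$ give
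$$\mathbb E\Delta_{n+1}\le\frac{504r^2}\eta+C\xi r+C\eta\xi^2.$$
The second claim follows from $\eta=10^4\lambda$ and Young's inequality. ∎

#### 2) Phase 2: Outgrowing the Old Base

Put $J_n=0$, and $J_t=\|q_t\|^2/(2\gamma_t)$ for $t>n$. By (6), $\beta_n=0$ and Lemma 4,
$$\|v_t\|/\sqrt{2\gamma_t}\le\sqrt{J_{t-1}}+C\xi/\sqrt L\qquad(t>n).$$
Apply (8) at $z=x_t'$ and average over $\zeta_t$. In both kinds of block, we obtain
$$\mathbb E[F(x_{t+1})+J_t]\le\mathbb E[F(x_t)+J_{t-1}]+C\xi\sqrt{\mathbb EJ_{t-1}/L}+Cn\xi^2/L.\tag{13}$$
This also holds conditionally on $\mathcal F_{n+1}$.

**Lemma 6.** *If $\ell$ is a sufficiently large absolute constant, the mean $p'$ of the base produced by a full block satisfies*
$$\mathbb EG(p')\le(1-\mu\lambda/4)\,G(p)+C\eta\xi^2.$$

*Proof.* Define
$$\Gamma^2=\eta\max_{n\le t\le m}\mathbb EJ_t,\qquad D^2=\max_{n\le t\le m}\mathbb E\|d_{t+1}\|^2.$$
Summing (13) and using Lemma 5 gives
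$$\mathbb E[\Delta_{t+1}+J_t]\le\frac{r^2}{16\lambda}+C\xi(\Gamma+\eta\xi)\qquad(n\le t\le m).\tag{14}$$
Together with (9), this implies
$$\Gamma^2\le C_0r(r+D)+C\eta\xi(\Gamma+\eta\xi).\tag{15}$$

Next, $d_{t+1}=d_t+\zeta_t+q_t$ and $W_{n+j}^+\ge n^2+j^2/2\ge nj$. The triangle inequality in mean square gives
$$D\le C_0r+C\eta\xi+\Gamma\sum_{j=1}^{\ell n}\sqrt{\frac2{nj}}\le C_0r+C\eta\xi+\sqrt{8\ell}\,\Gamma.$$
Substituting this into (15) and solving the quadratic inequality yields
$$\Gamma\le C_0\sqrt\ell\,r+C\eta\xi,\qquad D\le C_0\ell r+C\eta\xi.$$
By (14) and Young's inequality,
$$\mathbb E\Delta_{m+1}\le\frac{r^2}{8\lambda}+C\eta\xi^2.$$

Let $B=W_m^+-W_1\ge Kn^2$ be the number of bundles. By (4), each representative is within $4\eta\xi$ of its bundle's mean. Hence
$$p'=\bar x_{m+1}+\frac{W_1}B(\bar x_{m+1}-p)+O(\eta\xi),\qquad\frac{W_1}B\le\frac4{\ell^2}.$$
It follows that
$$\big(\mathbb E\|p'-x_{m+1}\|^2\big)^{1/2}\le\frac{4(D+r)}{\ell^2}+C\eta\xi\le\frac{C_0r}\ell+C\eta\xi.$$

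Since $C_0$ does not depend on $\ell$, we can fix $\ell$ so that $\mathbb E\|p'-x_{m+1}\|^2\le r^2/4+C\eta^2\xi^2$. Taking $z=x_{m+1}$ in the definition of $G(p')$ gives
$$\mathbb EG(p')\le F(u)-F^*+\frac{r^2}{4\lambda}+C\eta\xi^2=G(p)-\frac{r^2}{4\lambda}+C\eta\xi^2.$$
Strong convexity gives $F(u)-F^*\le r^2/(2\mu\lambda^2)$. As $\mu\lambda\le1$, we have $G(p)\le r^2/(\mu\lambda^2)$, and the lemma follows. ∎

### E. Convergence Bound

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. In the setting of Section III, for all $N,\tau,s,L,\mu,T$, there are a learning rate and a randomized feasible schedule that depend only on these parameters. Under Assumptions 1 and 2, they give*
$$\mathbb EF(w_T)-F^*\le Ce^{-caT/\kappa}\big(F(w_0)-F^*\big)+\frac{C\xi^2}\mu.$$

*Proof.* If $n<100$, then $a$ is bounded by an absolute constant. Activate every worker in every round, with no transfers and $\eta=1/L$. Each worker then satisfies
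$$F(w_t^i)-F^*\le(1-1/\kappa)\big(F(w_{t-1}^i)-F^*\big)+\xi^2/(2L),$$
and the result follows by convexity.

If $n\ge100$ and $T<m'$, leave all workers idle. This is feasible, and $aT/\kappa\le1$, so the bound holds.

In the remaining case, use Algorithm 1. Let $p$ be the mean of a cluster's base after its full blocks. We have $G(w_0)\le F(w_0)-F^*$, $\mu\lambda/m=\Theta(a/\kappa)$ and $m'/m=O(1)$. Iterating Lemma 6 therefore gives
$$\mathbb EG(p)\le Ce^{-caT/\kappa}\big(F(w_0)-F^*\big)+C\xi^2/\mu.\tag{16}$$

In the closing block, Lemma 5 gives
$$\mathbb EF(x_{n+1})-F^*\le\mathbb EG(p)+C\eta\xi^2.\tag{17}$$
Given $\mathcal F_{n+1}$, the remaining runs are determined and last $O(n)$ rounds. Let $\mathcal H$ be the largest conditional expectation of $F(x_{t+1})-F^*+J_t$ over the rounds $t\ge n$ of the block. Summing (13) gives
$$\mathcal H\le F(x_{n+1})-F^*+C\xi\sqrt{\eta\mathcal H}+C\eta\xi^2,$$
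and hence
$$\mathcal H\le2\big(F(x_{n+1})-F^*\big)+C\eta\xi^2.\tag{18}$$

When the block ends, the set in (3) is the whole cluster. By Lemma 4, its mean $\bar x$ is within $2\xi/L$ of the last iterate $x$. Smoothness gives
$$F(\bar x)-F^*\le2\big(F(x)-F^*\big)+4\xi^2/L.$$
Together with (16)–(18) and $1/L\le\eta\le1/\mu$, this proves the stated bound for every cluster mean. The global model is a convex combination of these means, which completes the proof. ∎

**Corollary 1.** *Let $T^*(\epsilon)$ be the least number of rounds in which some learning rate and feasible schedule guarantee*
$$\mathbb EF(w_T)-F^*\le\epsilon\big(F(w_0)-F^*\big)$$
*on all instances of any dimension that satisfy Assumptions 1 and 2 with $\xi=0$. For $\epsilon\le(2\kappa N^2)^{-2}$,*
$$T^*(\epsilon)=\Theta\Big(\frac\kappa a\log\frac1\epsilon\Big).$$

*Proof.* Theorem 2 gives the upper bound. Since $2T+1\le2\kappa e^{T/\kappa}$, Theorem 1 forces $\epsilon\ge e^{-35aT/\kappa}/(2\kappa N^2)$. In the stated range, this implies $T\ge\frac\kappa{70a}\ln\frac1\epsilon$. ∎

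The exponent in Theorem 2 is also optimal in order for every $\xi>0$, because the starting point in Theorem 1 can be scaled until the residual is negligible. The residual has the same order as the one obtained by summing the one-step error $\eta\xi^2/2$ of [1] under its contraction factor $1-\mu\eta$. We do not claim that the residual is optimal.

## VI. Conclusion

For equal data sizes, full communication range and smooth strongly convex losses, the best exponent per round under the DySTop update is
$$\Theta\big(\min\{\tau+1,\sqrt{s+1},\sqrt\kappa\}/\kappa\big).$$
A speedup by a large factor $n\le\sqrt\kappa$ over gradient descent requires staleness of order $n$ and bandwidth of order $n^2$, and these resources suffice. Reducing staleness improves the small-step bound of [1], but it limits what the update rule can achieve.

The construction has large constants and has not been tested experimentally. It optimizes the number of rounds, not wall-clock time or total traffic. We leave open whether a deterministic schedule attains the same dependence on $s$, and what the optimal exponent is for unequal data sizes.
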